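\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\vac}{\psi_{\rm vac}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Tight Quantum Lower Bounds for Random Discrepancy\\ and the Binary Perceptron via Fourier Rank}
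\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how well a quantum algorithm can balance a Gaussian matrix without reading a constant fraction of it. Let $A$ be an $m\times n$ standard Gaussian matrix with $C\log^2n\le m\le n/C$, accessed through matrix--vector queries of unlimited precision. The goal is to find $x\in\cube$ that makes $\norm{Ax}_\infty$ small. The optimum is of order $\sqrt n\,2^{-n/m}$, and $m$ queries suffice to find it. We show that a quantum algorithm with $m/600$ queries cannot go below $c\sqrt{m/\log(n/m)}$, except with probability $e^{-m/10}$. A classical algorithm with $O(\log n)$ queries attains this value up to a constant factor. For the symmetric binary perceptron with any fixed margin, we show that $\Omega(n)$ quantum queries are needed to find a solution in an interval of densities below capacity, and to sample a solution at any positive density below capacity. The bounds allow arbitrary computation between queries. In particular, QAOA needs a linear number of layers on these problems, whatever its mixers are. Earlier obstructions for QAOA on random optimization problems stop at logarithmic depth. The proof turns the Fourier rank of Augustino et al.\ and Childs into a compressed-oracle method for real Gaussian matrices, and combines it with an uncertainty principle for Riesz products.
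\end{abstract}

\section{Introduction}

\subsection{Motivation}

Augustino et al.~\cite{ACF26} and Childs~\cite{Chi26} recently showed that the known quantum algorithms for high-accuracy convex optimization are nearly optimal. Both proofs rest on one observation. After $T$ matrix--vector queries, every amplitude is a combination of exponentials whose frequency matrices have rank at most $T$. Augustino et al.\ call this measure \emph{Fourier rank} and ask what else it can prove.

The largest hopes for quantum optimization concern nonconvex problems. The quantum approximate optimization algorithm (QAOA)~\cite{FGG14} is aimed at discrete problems on which classical algorithms stop far from the optimum, and random instances of such problems are its standard test. QAOA sees its input only by evaluating the cost function, so it is a query algorithm. Its known limitations on these instances, however, come from locality and stability, and they end at depth $O(\log n)$~\cite{FGG20,CLSS22,BGMZ22,AM23}. Basso, Gamarnik, Mei, and Zhou~\cite{BGMZ22} point out the lack of methods beyond that depth. Anshu and Metger~\cite{AM23} ask whether their bounds can be pushed to depth $n^\delta$.

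We study a random problem whose input is a single matrix. Let $A\in\R^{m\times n}$ have independent standard Gaussian entries. The \emph{discrepancy problem} is
\begin{equation}
 \text{find }x\in\cube\text{ such that }\norm{Ax}_\infty\text{ is small}.
 \label{eq:problem}
\end{equation}
For $1\ll m\le n$, the optimum is of order $\sqrt n\,2^{-n/m}$~\cite{TMR20,APZ19,PX21,ALS21}. The benchmark for efficient algorithms is $O(\sqrt m)$, obtained by Bansal and Spencer~\cite{BS20} for random sign matrices. The gap between these values is exponential in $n/m$.

When $m=\lceil\alpha n\rceil$, the problem is known as the \emph{symmetric binary perceptron}. For a margin $\kappa>0$, put
\begin{equation}
 S_\kappa(A):=\{x\in\cube:\norm{Ax}_\infty\le\kappa\sqrt n\},
 \qquad
 \alpha_c(\kappa):=\frac{\log2}{\log(1/q_\kappa)},
 \label{eq:sbp}
\end{equation}
where $q_\kappa$ is the standard Gaussian measure of $[-\kappa,\kappa]$. With high probability, solutions exist if $\alpha<\alpha_c(\kappa)$ and do not exist if $\alpha>\alpha_c(\kappa)$.

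These problems are plausible candidates for a quantum advantage. They are real analogues of the short integer solution problem, and several recent quantum algorithms address problems of this type~\cite{CLZ22,JSW25}. Quantum matrix--vector queries can also be exponentially more powerful than classical ones~\cite{CHL21}. We ask whether they help with \eqref{eq:problem}.

\subsection{Contributions}

Put $L:=\log(2en/m)$. Our first two results locate the threshold for \eqref{eq:problem} up to a constant factor.

\begin{theorem}[Discrepancy lower bound, informal]
\label{thm:intro-lower}
Let $10^4L\le m\le n$. A quantum algorithm that makes at most $m/600$ matrix--vector queries finds $x\in\cube$ with
\[
 \norm{Ax}_\infty\le10^{-8}\sqrt{m/L}
\]
with probability at most $e^{-m/10}$.
\end{theorem}

\begin{theorem}[Matching classical algorithm, informal]
\label{thm:intro-upper}
Let $L^2\le m\le n/C$, where $C$ is a universal constant. A classical algorithm with $O(\log n)$ matrix--vector queries finds $x\in\cube$ with $\norm{Ax}_\infty\le C\sqrt{m/L}$, with probability at least $4/5$.
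\end{theorem}

Thus $m/600$ quantum queries improve on $O(\log n)$ classical queries by at most a constant factor. The query bound is also tight up to a constant, because $m$ products with $A^T$ reveal the matrix.

Theorem~\ref{thm:intro-lower} is informative when $n/m$ exceeds a constant. The next result applies to every margin and every density below capacity.

\begin{theorem}[Perceptron lower bounds, informal]
\label{thm:intro-sbp}
Fix $\kappa>0$. There is $\eps>0$ such that finding a point of $S_\kappa(A)$ requires $\Omega(n)$ quantum queries whenever $\alpha_c(\kappa)-\eps\le\alpha<\alpha_c(\kappa)$. For every $0<\alpha<\alpha_c(\kappa)$, sampling a nearly uniform point of $S_\kappa(A)$ requires $\Omega(n)$ quantum queries.
\end{theorem}

One QAOA layer costs two queries when the cost is a function of $x$ and $Ax$. This includes $\norm{Ax}_2^2$ and the number of violated constraints.

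\begin{corollary}[Linear depth for QAOA, informal]
QAOA needs $\Omega(m)$ layers for each task in Theorems~\ref{thm:intro-lower} and~\ref{thm:intro-sbp}. This holds for arbitrary angles, mixers, and ancillas that do not depend on $A$. If angles of $O(\log n)$ bits are optimized separately for each instance, the two search tasks still need $\Omega(m/\log n)$ layers.
\end{corollary}

All of the lower bounds follow from one inequality, Theorem~\ref{thm:master}. It says that an algorithm with few queries cannot make the entries of $Ax$ correlate with a rapidly oscillating function. A vector of small discrepancy correlates with a cosine. A typical perceptron solution correlates with a wavelet placed at the edge of the allowed interval.

\paragraph{Why earlier methods are insufficient.}
Arguments based on the overlap gap property need the output to move slowly when the input is perturbed. A query algorithm can be unstable after a single query.

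The orthogonality argument of~\cite{ACF26,Chi26} does not apply either. Every function of $Ax$ has Fourier rank at most one. Hence the vector
\[
 \bigl(\E\abs{S_\kappa(A)}\bigr)^{-1/2}\sum_{x\in S_\kappa(A)}\ket x
\]
has Fourier rank at most one, has mean squared norm one, and is supported on solutions. A lower bound must use more than the rank and the average norm of the final state. We use the fact that the state is built one query at a time.

Zhandry's compressed oracle~\cite{Zha19} does this for uniformly random functions. There, the Fourier transform of the purified oracle is an exact list of recorded queries. For a Gaussian matrix, the Fourier transform is blurred by noise in all $mn$ entries. A weak query can hide below this noise, and weak queries can interfere with each other.

\paragraph{Proof overview.}
We purify $A$ and study its Fourier dual $P$, which we call the frequency matrix. A query translates $P$ by a matrix of rank one. The proof has three steps.

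\paragraph{Low rank plus noise.}
We first show that, in any state of Fourier rank $T$, a measurement of $P$ returns a matrix of rank $O(T)$ plus an error no larger than Gaussian noise. The state may be an arbitrary superposition of unbounded frequencies, so a union bound over frequencies is unavailable. We instead average over a unitary group. The average removes all interference between different column spaces.

\paragraph{Recorded sign vectors.}
We call $x$ \emph{recorded} if it agrees closely with a vector in the row space of the low-rank part, outside a few coordinates. On average, few vectors are recorded. If $x$ is not recorded, the frequency dual to $Ax$ lies near a low-dimensional affine subspace. An uncertainty principle then shows that $Ax$ has almost no structure at fine scales.

\paragraph{Progress per query.}
We finally track the weight of sign vectors that are both recorded and successful. A query changes this weight only through vectors that enter or leave the record. These vectors are few, and the uncertainty principle applies to each of them.

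\subsection{Related work}

The symmetric perceptron was introduced by Aubin, Perkins, and Zdeborov\'a~\cite{APZ19}. Gamarnik, K{\i}z{\i}lda\u{g}, Perkins, and Xu~\cite{GKPX22} proved an overlap gap property at densities of order $\kappa^2\log(1/\kappa)$ and deduced the failure of stable algorithms. This is the scale in Theorem~\ref{thm:intro-lower}. Our comparison between the entropy of a Hamming ball and a small-ball probability parallels their first-moment calculation. El Alaoui and Gamarnik~\cite{EG24} proved that stable algorithms cannot sample solutions. Vafa and Vaikuntanathan~\cite{VV25} derived hardness near the same scale, for $n$ polynomially larger than $m$, from worst-case lattice assumptions. Our bounds need neither stability nor a hardness assumption, but they limit the number of queries.

Theorem~\ref{thm:intro-upper} gains a factor $\sqrt L$ over the Bansal--Spencer value. Its correction stages follow the idea of Kim and Roche~\cite{KR98}. We recall that Huang, Sellke, and Sun announced a stochastic-control formula for the threshold of Lipschitz algorithms in perceptron models. We have not consulted that work, and it may already give the order in Theorem~\ref{thm:intro-upper} for fixed $m/n$. Our main claim is the quantum lower bound.

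For QAOA on random instances, obstructions are known at logarithmic depth on sparse hypergraphs~\cite{FGG20,CLSS22}. On dense spin glasses they are known at constant depth~\cite{BGMZ22} and, under a strengthened overlap gap assumption, at depth $o(\log\log n)$~\cite{AM23}. For noncommuting Hamiltonians, Anschuetz~\cite{Ans25} treats logarithmic depth, and Al-Ghattas, Gamarnik, and Kiani~\cite{AGK26} prove nearly linear bounds on the depth of state preparation. Bounds of the latter kind cannot hold for a classical cost function, whose optimum is a product state.

\subsection{Organization}

Section~\ref{sec:prelim} defines the model and the frequency matrix. Section~\ref{sec:frequency} proves the low-rank approximation. Section~\ref{sec:search} proves the general inequality, and Section~\ref{sec:main} derives the lower bounds from it. Section~\ref{sec:algorithm} gives the classical algorithm.

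\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic notation}

Logarithms are natural. We write $\langle\cdot,\cdot\rangle$ and $\norm\cdot_F$ for the Frobenius inner product and norm. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $\Delta_r(M)$ is the Frobenius distance from $M$ to the matrices of rank at most $r$.

Let $\Sigma_{d,j}$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $j$ nonzero entries. Then
\begin{equation}
 \abs{\Sigma_{d,j}}=\binom dj2^j\le\exp\Bigl(j\log\frac{2ed}j\Bigr).
 \label{eq:sparse-count}
\end{equation}
For $v\in\R^d$ and $E\in\R^{m\times n}$, define
\[
 \norm v_{(j)}:=\max_{w\in\Sigma_{d,j}}\frac{w^Tv}j,
 \qquad
 \norm E_{k,j}:=\max_{y\in\Sigma_{m,k},\ w\in\Sigma_{n,j}}\frac{y^TEw}{kj}.
\]
The norm $\norm v_{(j)}$ is the mean of the $j$ largest values $\abs{v_i}$. It is nonincreasing in $j$, and it bounds every entry outside those $j$. Its dual unit ball is the convex hull of $\Sigma_{d,j}/j$.

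We use the volume bound for packings. In a $d$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/\delta)^d$ points at pairwise distances at least $\delta$.

\subsection{The matrix phase-query model}

The algorithm acts on $\mathcal H=L^2(Y,\mu;\mathcal K)$, where $(Y,\mu)$ is a sigma-finite space of labels and $\mathcal K$ is a separable workspace. A \emph{query} is an operator
\begin{equation}
 (\mathcal O_A\psi)(y)=e^{i\langle\Gamma(y),A\rangle}\psi(y),
 \qquad \rank\Gamma(y)\le1,
 \label{eq:query}
\end{equation}
where $\Gamma:Y\to\R^{m\times n}$ is measurable and may change from query to query. The choice $\Gamma(u,v)=uv^T$ gives the phase oracle of~\cite{CHL21,ACF26}. A Fourier transform in $u$ turns it into $\ket{v,w}\mapsto\ket{v,w+Av}$, and a Fourier transform in $v$ gives products with $A^T$. Inverse and controlled queries also have the form \eqref{eq:query}.

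A $T$-query algorithm alternates $T$ queries with unitaries that do not depend on $A$. It ends with a projective measurement $\{M_x:x\in\cube\}$. Random bits and intermediate measurements are purified. Probabilities and expectations are taken over both $A$ and the measurement.

\subsection{Purification and the frequency matrix}

Let $\vac(A):=(2\pi)^{-mn/4}e^{-\norm A_F^2/4}$ be the square root of the Gaussian density. If $\psi_t(A)$ is the state of the algorithm after $t$ queries, put
\[
 \Psi_t(A):=\vac(A)\psi_t(A).
\]
This is a unit vector in $L^2(\R^{m\times n})\otimes\mathcal H$. Define
\[
 \mathcal V_T:=\overline{\operatorname{span}}\,\{e^{i\langle\Xi,A\rangle}\vac(A):\Xi\in\R^{m\times n},\ \rank\Xi\le T\}.
\]
A state has \emph{Fourier rank at most $T$} if it lies in $\mathcal V_T\otimes\mathcal H$.

\begin{lemma}[Rank growth, {\cite[Section 3.1]{ACF26}}]
\label{lem:rank}
The state $\Psi_t$ has Fourier rank at most $t$.
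\end{lemma}

\begin{proof}
For each label $y$, multiplication by $e^{i\langle\Gamma(y),A\rangle}$ is an isometry that sends the generators of $\mathcal V_t$ into $\mathcal V_{t+1}$. All other operations act only on $\mathcal H$.
\end{proof}

The \emph{frequency matrix} $P$ is the Fourier variable dual to $A$. Its entries are the commuting observables $P_{ij}=-i\,\partial/\partial A_{ij}$. Each unit vector $\Psi$ defines a distribution for $P$, which we denote by $\Prb_\Psi$. In the state $\vac$, the entries of $P$ are independent $N(0,1/4)$. A query with label $y$ replaces $P$ by $P+\Gamma(y)$.

\subsection{Coherent states}
\label{sec:coherent}

We identify $L^2(\R^{a\times b})$ with the bosonic Fock space $\mathcal F_{a,b}$ over $\C^a\otimes\C^b$, with vacuum $\vac$. We need three standard facts. See~\cite{WPG12} for the first two and~\cite[Section 5.6]{GW09} for the third.
\begin{enumerate}[label=(F\arabic*)]
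 \item The function $e^{i\langle\Xi,A\rangle}\vac$ is the coherent state of amplitude $i\Xi$. The group $\mathsf U(a)$ acts unitarily on $\mathcal F_{a,b}$, and $U$ sends the coherent state of amplitude $\zeta$ to that of amplitude $U\zeta$.
 \item Heterodyne measurement returns $Z\in\C^{a\times b}$. Applying $U$ to the state replaces $Z$ by $UZ$. Modes in the vacuum give independent complex Gaussians with $\E\abs{Z_{ij}}^2=1$. In every state, $\operatorname{Im}Z$ has the law of $P+N$, where $N$ is independent of $P$ and has independent $N(0,1/4)$ entries.
 \item We have $\mathcal F_{a,b}=\bigoplus_\lambda\mathsf S_\lambda(\C^a)\otimes\mathsf S_\lambda(\C^b)$, where $\lambda$ ranges over partitions. The Schur module $\mathsf S_\lambda(\C^a)$ is nonzero exactly when $\lambda$ has at most $a$ rows. The nonzero modules are inequivalent irreducible representations of $\mathsf U(a)$. The decomposition is compatible with inclusions $\C^T\subseteq\C^a$.
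\end{enumerate}

\section{The frequency matrix of a state of low Fourier rank}
\label{sec:frequency}

Throughout this section, $\Psi$ is a unit vector of Fourier rank at most $T$, with $T\ge1$. We first control one block of $P$. We then find a single low-rank approximation that works for exponentially many test vectors.

\subsection{A fixed block}

\begin{lemma}[Blocks are close to low rank]
\label{lem:block}
Let $Q\in\R^{m\times a}$ and $Q'\in\R^{n\times b}$ have orthonormal columns, with $a,b\le r$. For every $u>0$,
\[
 \Prb_\Psi\bigl[\Delta_{2T}(Q^TPQ')\ge2\sqrt u\,\bigr]\le2^{r^2+1}e^{-u/2}.
\]
\end{lemma}

\begin{proof}
We may assume $a>T$. The entries of $Q^TAQ'$ are orthonormal coordinates on $\R^{m\times n}$. They define a tensor factor $\mathcal F_{a,b}$ whose frequency matrix is $Q^TPQ'$. Let $\rho$ be the reduced state of $\Psi$ on this factor.

Each generator of $\mathcal V_T$ is a product vector. Its factor in $\mathcal F_{a,b}$ is the coherent state of amplitude $iQ^T\Xi Q'$, which has rank at most $T$. By (F1), this factor is a $\mathsf U(a)$-rotation of a vector in $\mathcal F_{T,b}$, the subspace in which all rows after the first $T$ are in the vacuum. By (F3), $\rho$ is therefore supported on partitions with at most $T$ rows. Schur's lemma shows that the average of $\rho$ over $\mathsf U(a)$ has the form
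\[
 \bigoplus_{\lambda}\frac{I}{\dim\mathsf S_\lambda(\C^a)}\otimes\rho_\lambda,
\]
with the sum over these partitions. Choose a unit vector $v_\lambda\in\mathsf S_\lambda(\C^T)$ for each of them, and put
\[
 \rho':=\bigoplus_\lambda\ket{v_\lambda}\langle v_\lambda\rvert\otimes\rho_\lambda.
\]
The state $\rho'$ has the same average as $\rho$, and it is supported on $\mathcal F_{T,b}$.

Let $Z$ be the heterodyne outcome. Since $\Delta_T(UZ)=\Delta_T(Z)$, the variable $\Delta_T(Z)$ has the same law under $\rho$ and $\rho'$. Under $\rho'$, it is at most the Frobenius norm of the last $a-T$ rows, whose entries are independent complex Gaussians. Hence $\E e^{\Delta_T(Z)^2/2}\le2^{r^2}$ under both states.

The imaginary part of a complex matrix of rank $T$ has rank at most $2T$. Thus $\Delta_{2T}(\operatorname{Im}Z)\le\Delta_T(Z)$, and (F2) gives
\[
 \Prb\bigl[\Delta_{2T}(Q^TPQ'+N)\ge\sqrt u\,\bigr]\le2^{r^2}e^{-u/2}.
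\]
Also $\E e^{\norm N_F^2}=2^{ab/2}$, so $\Prb[\norm N_F\ge\sqrt u\,]\le2^{r^2}e^{-u}$. The triangle inequality and a union bound finish the proof.
\end{proof}

\subsection{From blocks to test vectors}

The approximation in Lemma~\ref{lem:block} depends on the block. We obtain a common approximation from the maximal-volume principle of Goreinov and Tyrtyshnikov~\cite{GT01}.

\begin{proposition}[Uniform low-rank approximation]
\label{prop:uniform}
Let $H\ge T$. Let $\mathcal Y\subset\R^m$ and $\mathcal W\subset\R^n$ be nonempty sets of at most $e^H$ unit vectors each. With $\Prb_\Psi$-probability at least $1-e^{-3H}$, there is a matrix $\Xi$ of rank at most $10T$ such that
\[
 \abs{y^T(P-\Xi)w}<4000\sqrt H
 \qquad\text{for all }y\in\mathcal Y,\ w\in\mathcal W.
\]
\end{proposition}

\begin{proof}
Put $q:=2T$ and $r:=5q$, so that $r\le10H$. A \emph{$j$-test} is a pair of matrices $(Y,W)$ with $j$ columns each, taken from $\mathcal Y$ and $\mathcal W$ respectively. For each $r$-test, fix factorizations $Y=QR$ and $W=Q'R'$, where $Q$ and $Q'$ have at most $r$ orthonormal columns. Then $\norm R_F^2=\norm{R'}_F^2=r$.

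Apply Lemma~\ref{lem:block} with $u=30rH$ to every $r$-test. The total failure probability is at most
\[
 e^{2rH}\,2^{r^2+1}e^{-15rH}\le2e^{-6rH}\le e^{-3H}.
\]
Fix $P$ outside the failure event. Every $r$-test then satisfies
\[
 Y^TPW=R^T(\Xi'+E)R',
 \qquad\rank\Xi'\le q,
 \qquad\norm E_F\le2\sqrt{150qH},
\]
for some $\Xi'$ and $E$. Delete $\Xi'$, and delete the top $q$ singular components of each of $R$, $E$, and $R'$. This changes $Y^TPW$ by a matrix of rank at most $4q$. Since $\sigma_{q+1}(M)\le\norm M_F/\sqrt q$ for every $M$, we get
\begin{equation}
 \sigma_{4q+1}(Y^TPW)\le\sqrt5\cdot2\sqrt{150H}\cdot\sqrt5=:\vartheta.
 \label{eq:middle}
\end{equation}

Let $v_j$ be the maximum of $\abs{\det(Y^TPW)}$ over $j$-tests, with $v_0=1$. The product of the top $4q$ singular values of an $r\times r$ matrix is the operator norm of its matrix of $4q\times4q$ minors. For an $r$-test, this product is at most $\binom r{4q}v_{4q}\le32^qv_{4q}$. Together with \eqref{eq:middle}, this gives
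\[
 v_{5q}\le(32\vartheta)^qv_{4q}.
\]
It follows that some $j<5q$ has $v_j>0$ and $v_{j+1}\le32\vartheta v_j$. Indeed, if $v_{5q}>0$, then all of $v_{4q},\ldots,v_{5q}$ are positive and one of their consecutive ratios is at most $32\vartheta$. If $v_{5q}=0$, take the largest $j<5q$ with $v_j>0$.

Choose a $j$-test $(Y,W)$ that attains $v_j$, and set
\[
 \Xi:=PW(Y^TPW)^{-1}Y^TP,
\]
with $\Xi=0$ if $j=0$. For $y\in\mathcal Y$ and $w\in\mathcal W$, the number $y^T(P-\Xi)w$ is the Schur complement in the test obtained by appending $y$ and $w$. Its absolute value is therefore at most $v_{j+1}/v_j\le32\vartheta<4000\sqrt H$.
\end{proof}

\section{From Fourier rank to search hardness}
\label{sec:search}

Call $g:\R\to[-1,1]$ an \emph{$\Omega$-oscillation} if $g(t)=\int e^{i\omega t}\,d\nu(\omega)$ for a finite complex measure $\nu$ supported on $\Omega\le\abs\omega\le2\Omega$. This section proves the following inequality.

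\begin{theorem}[Oscillation bound]
\label{thm:master}
Let $1\le k\le m$, $1\le s\le n$, and $T\ge1$ be integers. Suppose that
\begin{equation}
 H\ge\max\Bigl\{T,\ k\log\frac{2em}k,\ s\log\frac{2en}s,\ \frac{ms}n\Bigr\},
 \qquad
 \Omega\ge10^5\sqrt{\frac H{ks}}.
 \label{eq:parameters}
\end{equation}
Let $g_1,\ldots,g_m$ be $\Omega$-oscillations. The output $x\in\cube$ of every $T$-query algorithm satisfies
\[
 \E\prod_{i=1}^m\bigl(1+g_i((Ax)_i)\bigr)\le e^{60H}.
\]
\end{theorem}

Fix these parameters for the rest of the section. Note that $H\ge k$ and $H\ge s$. Put
\[
 \tau:=4000\sqrt{\frac H{ks}}\le\frac\Omega{16},
 \qquad
 F(z):=\prod_{i=1}^m(1+g_i(z_i))\in[0,2^m].
\]

\subsection{Recorded sign vectors}

The \emph{level} $j(P)$ of a matrix $P$ is the least $j\in\{s,\ldots,n\}$ such that
\begin{equation}
 \norm{P-\Xi}_{k,j}<\tau
 \quad\text{for some }\Xi\text{ of rank at most }10T.
 \label{eq:level}
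\end{equation}
If there is no such $j$, put $j(P)=n+1$. Fix a sequence that is dense in the matrices of rank at most $10T$. When $j(P)\le n$, let $\Xi(P)$ be its first member that satisfies \eqref{eq:level} with $j=j(P)$. These maps are measurable.

\begin{definition}[The record]
If $j(P)\le n$, define
\[
 \mathcal D(P):=\Bigl\{x\in\cube:\ \norm{x-w}_{(j(P))}\le\tfrac12\text{ for some }w\text{ in the row space of }\Xi(P)\Bigr\}.
\]
If $j(P)=n+1$, define $\mathcal D(P):=\cube$.
\end{definition}

\begin{lemma}[The record is small]
\label{lem:small}
Every unit vector $\Psi$ of Fourier rank at most $T$ satisfies
\[
 \E_\Psi\abs{\mathcal D(P)}\le N_0:=2e^H4^{10T}.
\]
\end{lemma}

\begin{proof}
Suppose $j=j(P)\le n$. Each $x\in\mathcal D(P)$ satisfies $\abs{x_i-w_i}\le1/2$ outside some set $I$ of $j$ coordinates. By \eqref{eq:sparse-count} and \eqref{eq:parameters}, there are at most $e^{Hj/s}$ choices for $I$ and the signs on $I$. Fix such a choice and restrict all vectors to the complement of $I$. The restricted vectors $w$ lie in a space of dimension at most $10T$ and have $\ell_\infty$ norm at most $3/2$. Those belonging to different $x$ are at distance at least one. There are at most $4^{10T}$ of them. Thus
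\[
 \abs{\mathcal D(P)}\le4^{10T}e^{Hj(P)/s}.
\]
This also holds at level $n+1$, because $H/s\ge1$.

For $s\le j\le n$, apply Proposition~\ref{prop:uniform} to $\Sigma_{m,k}/\sqrt k$ and $\Sigma_{n,j}/\sqrt j$, with $Hj/s$ in place of $H$. Its conclusion is exactly \eqref{eq:level}. Hence $\Prb_\Psi[j(P)>j]\le e^{-3Hj/s}$, and
\[
 \E_\Psi e^{Hj(P)/s}
 \le e^H+\sum_{j=s}^ne^{H(j+1)/s}e^{-3Hj/s}
 \le e^H+\sum_{j\ge1}e^{-j}\le2e^H.\qedhere
\]
\end{proof}

We next describe the frequencies at which a given $x$ is not recorded. Call a subset of $\R^m$ \emph{thin} if it is contained in
\[
 c_0+\mathcal L+\{e:\norm e_{(k)}\le\Omega/4\}
\]
for some $c_0\in\R^m$ and some subspace $\mathcal L$ of dimension at most $10T$.

\begin{lemma}[Unrecorded frequencies are thin]
\label{lem:thin}
For every $x\in\cube$ and every $P\in\R^{m\times n}$, the set
\[
 U:=\{c\in\R^m:x\notin\mathcal D(P+cx^T)\}
\]
is thin.
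\end{lemma}

\begin{proof}
Assume that $U$ is nonempty. Choose $c_0\in U$ to minimize the level of $P+c_0x^T$, and let $c_1\in U$ be arbitrary. For $b\in\{0,1\}$, write
\[
 P+c_bx^T=\Xi_b+E_b,
 \qquad\Xi_b:=\Xi(P+c_bx^T),
\]
and let $j_b$ be the level of this matrix. Then $j_0\le j_1\le n$. By monotonicity, $\norm{E_b}_{k,j_1}<\tau$ for both values of $b$.

Let $\mathcal L$ be the column space of $\Xi_0$. Let $\delta$ be the distance from $c_1-c_0$ to $\mathcal L$ in the norm $\norm\cdot_{(k)}$. It suffices to prove $\delta\le4\tau$. Suppose otherwise. By duality, some $y$ in the convex hull of $\Sigma_{m,k}/k$ satisfies $y\perp\mathcal L$ and $y^T(c_1-c_0)=\delta$. Subtract the two decompositions and apply $y$. Since $\Xi_0^Ty=0$, we obtain
\[
 \delta x=\Xi_1^Ty+E_1^Ty-E_0^Ty.
\]
Each of the last two terms has $\norm\cdot_{(j_1)}$ norm less than $\tau$. Therefore
\[
 \norm{x-\Xi_1^Ty/\delta}_{(j_1)}<\frac{2\tau}\delta<\frac12.
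\]
So $x\in\mathcal D(P+c_1x^T)$, which contradicts $c_1\in U$.
\end{proof}

\subsection{An uncertainty principle for Riesz products}

The function $F$ is a Riesz product. Its constant term is one, and its other frequencies are large. A function whose spectrum is thin can see little of the nonconstant part.

\begin{lemma}[Thin spectrum]
\label{lem:uncertainty}
If the Fourier transform of $\psi\in L^2(\R^m;\mathcal H)$ vanishes outside a thin set, then
\[
 \int F(z)\norm{\psi(z)}^2\,dz\le\beta^2\norm\psi^2,
 \qquad
 \beta^2:=\binom mk25^{10T+k}.
\]
\end{lemma}

\begin{proof}
Expanding the product gives $F(z)=1+\int e^{i\omega^Tz}\,d\nu(\omega)$, where $\nu$ is a finite measure supported on $\Omega\le\norm\omega_\infty\le2\Omega$.

First suppose that the spectrum lies in $c_0+\mathcal L'+[-\Omega/4,\Omega/4]^m$, where $\dim\mathcal L'=d$. Let $\Lambda$ be a maximal subset of $\mathcal L'$ with pairwise $\ell_\infty$ distances at least $\Omega/4$. The open $\ell_\infty$ balls of radius $\Omega/2$ around the points of $c_0+\Lambda$ cover the spectrum. Write $\psi=\sum_{a\in\Lambda}\psi_a$, where the $\psi_a$ have disjoint spectra inside these balls.

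Two frequencies of $\psi_a$ differ by less than $\Omega$. Hence $\langle\psi_a,F\psi_a\rangle=\norm{\psi_a}^2$. Similarly, $\langle\psi_a,F\psi_b\rangle=0$ unless $\norm{a-b}_\infty\le3\Omega$. For each $a$, at most $25^d$ points $b$ meet this condition. Since $F\ge0$, Cauchy--Schwarz gives $\abs{\langle\psi_a,F\psi_b\rangle}\le\norm{\psi_a}\norm{\psi_b}$. Summing, we find $\langle\psi,F\psi\rangle\le25^d\norm\psi^2$.

A thin set is covered by $\binom mk$ sets of this form with $d\le10T+k$. To see this, add to $\mathcal L$ the span of the $k$ coordinates on which $e$ is largest. Split $\psi$ into $\binom mk$ orthogonal pieces accordingly. The triangle inequality for $\norm{F^{1/2}\psi}$ and Cauchy--Schwarz give the claim.
\end{proof}

For each $x$, define two operators on $L^2(\R^{m\times n})\otimes\mathcal H$:
\[
 B_x:=F(Ax)^{1/2},
 \qquad
 D_x:=\1[x\in\mathcal D(P)].
\]
The first is diagonal in $A$. The second is a projector that is diagonal in $P$.

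\begin{corollary}
\label{cor:fresh}
For every $x\in\cube$, we have $\norm{B_x(I-D_x)}\le\beta$.
\end{corollary}

\begin{proof}
Write $A=zx^T/n+A_\perp$ and $P=cx^T+P_\perp$, with $A_\perp x=P_\perp x=0$. Then $z=Ax$, $c=Px/n$, and
\[
 \langle P,A\rangle=c^Tz+\langle P_\perp,A_\perp\rangle.
\]
So $c$ is the Fourier variable dual to $z$. After a Fourier transform in $A_\perp$, both operators act separately at each value of $P_\perp$. There, $B_x$ multiplies by $F(z)^{1/2}$, and $I-D_x$ restricts $c$ to a set that is thin by Lemma~\ref{lem:thin}. Apply Lemma~\ref{lem:uncertainty} and integrate over $P_\perp$.
\end{proof}

\subsection{The progress bound}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Define the progress of a state by
\[
 \Phi(\Psi):=\Bigl(\sum_{x}\norm{B_xD_x\Psi}^2\Bigr)^{1/2}.
\]
Unitaries on $\mathcal H$ do not change $\Phi$. By Lemmas~\ref{lem:rank} and~\ref{lem:small}, every state in the computation satisfies
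\begin{equation}
 \sum_x\norm{D_x\Psi}^2=\E_\Psi\abs{\mathcal D(P)}\le N_0.
 \label{eq:record-size}
\end{equation}

\emph{One query.} Let $\mathcal O$ be a query and put $D_x':=\mathcal O^\dagger D_x\mathcal O$. This operator multiplies by $\1[x\in\mathcal D(P+\Gamma(y))]$, so it commutes with $D_x$. Hence
\[
 D'_x-D_x=(I-D_x)D'_x-(I-D'_x)D_x.
\]
The query commutes with $B_x$. Corollary~\ref{cor:fresh} therefore also gives $\norm{B_x(I-D'_x)}\le\beta$, and
\[
 \norm{B_xD_x\mathcal O\Psi}=\norm{B_xD'_x\Psi}
 \le\norm{B_xD_x\Psi}+\beta\norm{D_x\mathcal O\Psi}+\beta\norm{D_x\Psi}.
\]
Minkowski's inequality and \eqref{eq:record-size} yield
\begin{equation}
 \Phi(\mathcal O\Psi)\le\Phi(\Psi)+2\beta\sqrt{N_0}.
 \label{eq:step}
\end{equation}

\emph{The initial state.} Let $\Pi_x:=\1[\norm{Px/n}_{(k)}\le4\tau]$. This projector commutes with $D_x$ and restricts $c$ to a thin set. As in Corollary~\ref{cor:fresh}, $\norm{B_x\Pi_x}\le\beta$. Thus
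\[
 \norm{B_xD_x\Psi_0}\le\beta\norm{D_x\Psi_0}+2^{m/2}\norm{(I-\Pi_x)\Psi_0}.
\]
In the initial state, $4n\norm c_2^2$ has the law $\chi^2_m$. Since $\norm c_{(k)}\le\norm c_2/\sqrt k$,
\[
 \norm{(I-\Pi_x)\Psi_0}^2\le\Prb[\chi_m^2>64nk\tau^2]\le2^{m/2}e^{-16nk\tau^2}.
\]
By \eqref{eq:parameters}, $nk\tau^2\ge nH/s\ge\max\{m,n\}$. The last bound is therefore at most $2^{-m-n}$. Summing over $x$ gives
\begin{equation}
 \Phi(\Psi_0)\le\beta\sqrt{N_0}+1.
 \label{eq:start}
\end{equation}

\emph{The output.} Let $\Psi$ be the final state. The projector $M_x$ commutes with $B_x$ and $D_x$, so
\[
 \norm{B_xM_x\Psi}\le\norm{B_xD_x\Psi}+\beta\norm{M_x\Psi}.
\]
We have $\sum_x\norm{B_xM_x\Psi}^2=\E F(Ax)$ and $\sum_x\norm{M_x\Psi}^2=1$. With \eqref{eq:step} and \eqref{eq:start}, this shows
\[
 \sqrt{\E F(Ax)}\le\Phi(\Psi)+\beta\le(2T+3)\beta\sqrt{N_0}.
\]
Finally, $(2T+3)^2\le25^H$, $\beta^2\le e^H25^{11H}$, and $N_0\le2e^H4^{10H}$. The product of these bounds is at most $e^{60H}$.
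\end{proof}

\section{Main results: optimization and sampling lower bounds}
\label{sec:main}

Each lower bound now follows from a choice of oscillation in Theorem~\ref{thm:master}.

\subsection{The discrepancy lower bound}

We prove the bound for the Euclidean norm and an arbitrary target. Theorem~\ref{thm:intro-lower} follows because $\norm z_2\le\sqrt m\norm z_\infty$.

\begin{theorem}[Discrepancy lower bound]
\label{thm:discrepancy}
Let $L=\log(2en/m)$, suppose $10^4L\le m\le n$, and fix $b\in\R^m$. The output of every algorithm with at most $m/600$ queries satisfies
\[
 \Prb\Bigl[\norm{Ax-b}_2\le10^{-8}\frac m{\sqrt L}\Bigr]\le e^{-m/10}.
\]
\end{theorem}

\begin{proof}
Put $\eta:=10^{-4}$ and choose
\[
 H:=\frac m{600},
 \qquad k:=\lfloor\eta m\rfloor,
 \qquad s:=\lfloor\eta m/L\rfloor,
 \qquad\Omega:=10^8\sqrt{L/m}.
\]
The function $t\log(2ed/t)$ increases on $(0,d]$, and $L\ge1$. Hence both $k\log(2em/k)$ and $s\log(2en/s)$ are at most $\eta m(2+\log(1/\eta))\le H$. Also $ms/n\le s\le H$. Finally, $ks\ge\eta^2m^2/(4L)$, which gives the condition on $\Omega$ in \eqref{eq:parameters}.

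Take $g_i(t):=\frac12\cos(\Omega(t-b_i))$. The even function $\log(1+\frac12\cos t)$ has second derivative at least $-1/3$. It is therefore at least $\log\frac32-t^2/6$. On the event in the theorem, $\Omega^2\norm{Ax-b}_2^2\le m$, and so
\[
 \log F(Ax)\ge m\Bigl(\log\frac32-\frac16\Bigr)\ge\frac m5.
\]
Theorem~\ref{thm:master} gives $\E F(Ax)\le e^{m/10}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Lower bounds for the perceptron}

The \emph{margins} of $x$ are the numbers $(Ax)_i/\sqrt n$. We show that their empirical distribution stays away from every law whose density has a jump.

\begin{theorem}[No sharp edges]
\label{thm:edges}
Fix $0<\alpha_0<\alpha_1$. Let $\nu$ be a probability measure on $\R$ with a bounded density. Suppose that the density has two different one-sided limits at some point. There are a bounded continuous function $f$ and a constant $\gamma>0$ with the following property. For all large $n$ and all $m\in[\alpha_0n,\alpha_1n]$, every algorithm with at most $\gamma n$ queries satisfies
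\begin{equation}
 \Prb\Bigl[\frac1m\sum_{i=1}^mf\Bigl(\frac{(Ax)_i}{\sqrt n}\Bigr)\ge\int f\,d\nu-\gamma\Bigr]\le e^{-\gamma n}.
 \label{eq:edges}
\end{equation}
\end{theorem}

\begin{proof}
Let $u_0$ be the point of the jump, with left and right limits $d_-\ne d_+$. Fix a smooth probability density $\chi$ supported on $[1,2]$, and put
\[
 \varphi(t):=\int\chi(\omega)\sin(\omega t)\,d\omega.
\]
This is an odd Schwartz function with $\abs\varphi\le1$ and $\int_0^\infty\varphi=\int\chi(\omega)\omega^{-1}d\omega>0$. For $\abs\lambda\le1/2$ and $h>0$, define
\[
 f(u):=\log\Bigl(1+\lambda\varphi\Bigl(\frac{u-u_0}h\Bigr)\Bigr).
\]
By dominated convergence,
\[
 \lim_{h\to0}\frac1h\int f\,d\nu
 =d_+\int_0^\infty\log(1+\lambda\varphi)+d_-\int_0^\infty\log(1-\lambda\varphi).
\]
The right side vanishes at $\lambda=0$ and has derivative $(d_+-d_-)\int_0^\infty\varphi\ne0$ there. We may therefore fix $\lambda$ and $a>0$ such that $\int f\,d\nu\ge ah$ for all small $h$.

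Put $\delta:=h^{3/2}$ and choose
\[
 k:=\lceil\delta m\rceil,
 \quad s:=\lceil\delta n\rceil,
 \quad H:=2\delta(m+n)\log\frac{2e}\delta,
 \quad\Omega:=\frac1{h\sqrt n}.
\]
For large $n$, the condition on $H$ in \eqref{eq:parameters} holds whenever $T\le\delta n$. With constants depending only on $\alpha_0$,
\[
 \sqrt{\frac H{ks}}=O\Bigl(\frac{h^{-3/4}\sqrt{\log(1/h)}}{\sqrt n}\Bigr),
 \qquad
 \frac Hm=O\bigl(h^{3/2}\log(1/h)\bigr).
\]
Fix $h$ so small that the condition on $\Omega$ holds and $60H\le ahm/4$.

The function $g(t)=\lambda\varphi((t/\sqrt n-u_0)/h)$ is an $\Omega$-oscillation. Use it for every $g_i$. By Theorem~\ref{thm:master} and Markov's inequality, the average in \eqref{eq:edges} reaches $ah/2$ with probability at most $e^{-ahm/4}$. Take $\gamma:=\min\{\delta,\,ah/2,\,\alpha_0ah/4\}$.
\end{proof}

We use one known result about the solution set. For $m=\lceil\alpha n\rceil$ with $0<\alpha<\alpha_c(\kappa)$,
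\begin{equation}
 \frac1n\log\abs{S_\kappa(A)}\longrightarrow\log2+\alpha\log q_\kappa>0
 \qquad\text{in probability}.
 \label{eq:count}
\end{equation}
Perkins and Xu~\cite{PX21} proved this under an analytic hypothesis from~\cite{APZ19}, and Abbe, Li, and Sly~\cite{ALS21} removed the need for that hypothesis.

\begin{corollary}[Search and sampling]
\label{cor:sbp}
Fix $\kappa>0$ and let $m=\lceil\alpha n\rceil$.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item There is $\eps>0$ such that, for $\alpha_c(\kappa)-\eps\le\alpha<\alpha_c(\kappa)$ and large $n$, an algorithm with at most $\eps n$ queries outputs a point of $S_\kappa(A)$ with probability at most $e^{-\eps n}$.
 \item For each $0<\alpha<\alpha_c(\kappa)$ there is $\eps>0$ with the following property. For algorithms with at most $\eps n$ queries, the total variation distance between the output law given $A$ and the uniform law on $S_\kappa(A)$ tends to one in probability.
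\end{enumerate}
\end{corollary}

\begin{proof}
Let $\nu$ be the standard Gaussian conditioned on $[-\kappa,\kappa]$. Apply Theorem~\ref{thm:edges} with $\alpha_1=2\alpha_c(\kappa)$. Take $\alpha_0=\alpha_c(\kappa)/2$ in (i) and $\alpha_0=\alpha$ in (ii). Call $x$ \emph{typical} if it satisfies the event in \eqref{eq:edges}. For $\eps\le\gamma$, the output is typical with probability at most $e^{-\gamma n}$.

Fix $x$ and condition on $x\in S_\kappa(A)$. The margins of $x$ are then independent with law $\nu$. By Hoeffding's inequality, $x$ is atypical with conditional probability at most $e^{-\gamma'n}$, where $\gamma'>0$ depends only on $f$, $\gamma$, and $\alpha_0$. The expected number of atypical solutions is therefore at most
\begin{equation}
 2^nq_\kappa^me^{-\gamma'n}.
 \label{eq:atypical}
\end{equation}

In (i), we have $2^nq_\kappa^m\le q_\kappa^{-\eps n}$. The success probability is at most $e^{-\gamma n}+q_\kappa^{-\eps n}e^{-\gamma'n}$. This is below $e^{-\eps n}$ for small $\eps$ and large $n$.

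In (ii), compare \eqref{eq:atypical} with \eqref{eq:count}. By Markov's inequality, the fraction of solutions that are typical tends to one in probability. The conditional probability of a typical output tends to zero in probability. The set of typical vectors thus separates the two laws.
\end{proof}

\subsection{Lower bounds for QAOA}

Let $\phi:\cube\times\R^m\to\R$ be continuous almost everywhere in its second argument. A \emph{$p$-layer circuit} alternates $p$ phase operators $\ket x\mapsto e^{-i\theta_t\phi(x,Ax)}\ket x$ with arbitrary unitaries, which may act on ancillas. Its initial state, angles, and unitaries do not depend on $A$.

\begin{corollary}[QAOA]
\label{cor:qaoa}
Theorem~\ref{thm:master} and all results of this section hold for $p$-layer circuits, with $T=2p$. If the circuit is selected from a fixed list of $K$ circuits by any measurable rule depending on $A$, the probability bounds in Theorems~\ref{thm:discrepancy} and~\ref{thm:edges} and Corollary~\ref{cor:sbp}\textup{(i)} grow by at most a factor $K$.
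\end{corollary}

\begin{proof}
For each layer, prepare a register $w\in\R^m$ in a centered Gaussian state of width $\sigma$. Add $Ax$ to it, apply the phase $e^{-i\theta_t\phi(x,w)}$, and subtract $Ax$. This uses two queries. For almost every $A$, each function $\phi(x,\cdot)$ is continuous at $Ax$. For such $A$, the output law converges to that of the circuit as $\sigma\to0$. Since $F$ is bounded, Theorem~\ref{thm:master} passes to the limit. The other results use only that theorem. For the last claim, the success probability of the selected circuit is at most the sum over the list.
\end{proof}

Standard QAOA with angles of $O(\log n)$ bits has $K=n^{O(p)}$. The bounds remain exponentially small for $p\le cm/\log n$ with a small constant $c>0$.

\section{A matching classical algorithm}
\label{sec:algorithm}

The algorithm cancels the current error by flipping columns that are unusually well aligned with it. A flip gains about $\sqrt L$ in the direction of the error and adds a random vector of length about $\sqrt m$. Cancelling an error of length $\rho$ therefore leaves an error of length about $(\rho m/\sqrt L)^{1/2}$. The fixed point of this map is $m/\sqrt L$, the value in Theorem~\ref{thm:discrepancy}. Later stages correct only the largest entries, which gives the $\ell_\infty$ bound.

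\begin{theorem}[Classical upper bound]
\label{thm:upper}
There is a universal constant $C$ such that the following holds whenever $L^2\le m\le n/C$. A deterministic algorithm uses $O(\log n)$ products with $A$ and $A^T$ and, with probability at least $4/5$, returns $x\in\cube$ with $\norm{Ax}_\infty\le C\sqrt{m/L}$.
\end{theorem}

\begin{proof}
Put $\ell:=\frac12\sqrt L$. We take $C$ large, so $\ell\ge8$. For $j\ge0$, define
\[
 \rho_j:=5\sqrt{mn}\,2^{-j},
 \qquad
 \theta_j:=\frac{\ell\rho_j}{2000m},
 \qquad
 \sigma_j^2:=\frac{2\rho_j}\ell,
 \qquad
 t_j:=2\sigma_j\sqrt{\max\{0,\log(1/\theta_j)\}},
\]
and $K_j:=\sum_{i<j}t_i$. Let $J=O(\log n)$ be the first index with $\rho_J<32\ell$. Fix disjoint blocks $I_0,\ldots,I_{J-1}\subseteq\{1,\ldots,n\}$ with $\abs{I_j}=\lfloor n2^{-j-2}\rfloor$. Write $a_1,\ldots,a_n$ for the columns of $A$.

\emph{The algorithm.} Start with $x=(1,\ldots,1)$. For $j=0,\ldots,J-1$, perform these steps.
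\begin{enumerate}[label=(\arabic*)]
 \item Compute $Ax$. Let $e$ be its difference from the nearest point of $[-K_j,K_j]^m$. If $e=0$, skip this stage. Otherwise put $u=e/\norm e_2$ and compute $A^Tu$.
 \item Call $i\in I_j$ a candidate if $u^Ta_i\in[\ell,\ell+5]$. Add candidates to a set $S$ in increasing order, stopping before $2\sum_{i\in S}u^Ta_i$ exceeds $\norm e_2$.
 \item Set $x_i=-1$ for $i\in S$.
\end{enumerate}
We show that, with probability at least $4/5$, for every $j\le J$ the vector after $j$ stages satisfies
\begin{equation}
 \dist\bigl(Ax,[-K_j,K_j]^m\bigr)\le\rho_j,
 \label{eq:invariant}
\end{equation}
where the distance is Euclidean. This suffices. The $\theta_j$ form a geometric sequence and $\sigma_j=\sqrt{4000m\theta_j}/\ell$, so $K_J=O(\sqrt m/\ell)$. Moreover, $\rho_J<32\ell=O(\sqrt{m/L})$ because $m\ge L^2$.

\emph{Conditioning.} By Markov's inequality, \eqref{eq:invariant} fails at $j=0$ with probability at most $1/25$. Let $\mathcal G_j$ be generated by $\sum_ia_i$ and the columns in the blocks before $I_j$. The vectors $e$ and $u$ of stage $j$ are $\mathcal G_j$-measurable. Let $R_j$ be the set of indices outside those earlier blocks, so $\abs{R_j}\ge n/2$, and let $\bar a_j$ be the mean of the columns in $R_j$. The sequence $\bar a_j$ is a martingale with $\E\norm{\bar a_j}_2^2\le2m/n$. By Doob's inequality, $\norm{\bar a_j}_2\le1$ for all $j$, except with probability $2m/n$.

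Consider a stage at which \eqref{eq:invariant} holds, $\norm{\bar a_j}_2\le1$, and $e\ne0$. Given $\mathcal G_j$, the columns in $R_j$ can be represented as
\[
 a_i=\bar a_j+\zeta_i-\bar\zeta,
\]
where the $\zeta_i$ are independent standard Gaussian vectors and $\bar\zeta$ is their mean over $R_j$.

\emph{There are enough candidates.} Except with probability $2/n$, we have $\abs{u^T\bar\zeta}\le1$. Then every $i\in I_j$ with $u^T\zeta_i\in[\ell+2,\ell+3]$ is a candidate. Each index meets this condition independently, with probability at least $e^{-\ell^2-10}$. Since $\abs{I_j}\ge\rho_j\sqrt{n/m}/40$ and $e^{-\ell^2}=(m/2en)^{1/4}$, the expected number of such indices is at least $10\rho_j$ when $C$ is large. By Chebyshev's inequality, there are at least $\rho_j$ of them, except with probability $1/\rho_j$.

In that case, step (2) stops before it runs out of candidates. Hence
\[
 0\le\norm e_2-2\sum_{i\in S}u^Ta_i\le2(\ell+5)\le\frac{\rho_j}8,
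 \qquad
 2\abs S\le\frac{\rho_j}\ell\le\frac{\rho_j}8.
\]

\emph{The orthogonal error.} Let $\Pi$ be the projection onto $u^\perp$. The component of the change in $Ax$ orthogonal to $u$ is
\[
 -2\abs S\,\Pi\bar a_j+\xi,
 \qquad
 \xi:=-2\sum_{i\in S}\Pi(\zeta_i-\bar\zeta).
\]
The first term has norm at most $\rho_j/8$. Given $\mathcal G_j$, the set $S$ depends only on the numbers $u^T\zeta_i$. Conditional on these, $\xi$ is a centered Gaussian vector whose coordinates have variance at most $4\abs S\le\sigma_j^2$. A standard Gaussian $G$ satisfies $\E\max\{0,\abs G-t\}^2\le e^{-t^2/2}$ for $t\ge0$. Markov's inequality therefore gives
\[
 \Prb\Bigl[\dist\bigl(\xi,[-t_j,t_j]^m\bigr)>\frac{\rho_j}4\Bigr]
 \le\frac{16m\sigma_j^2}{\rho_j^2}\,e^{-t_j^2/(2\sigma_j^2)}
 =\frac2{125}\min\{\theta_j,\theta_j^{-1}\}.
\]
Outside these failure events, the new distance to $[-K_{j+1},K_{j+1}]^m$ is at most
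\[
 \frac{\rho_j}8+\frac{\rho_j}8+\frac{\rho_j}4=\rho_{j+1}.
\]

Finally, $\sum_j\min\{\theta_j,\theta_j^{-1}\}\le4$ and $\sum_{j<J}\rho_j^{-1}\le1/(16\ell)$. For large $C$, the total failure probability is at most
\[
 \frac1{25}+\frac{2m}n+\frac{2J}n+\frac1{16\ell}+\frac8{125}\le\frac15.\qedhere
\]
\end{proof}

\section*{Discussion}

Our results bound queries and do not bound running time. An algorithm with $m$ queries may read the whole matrix, and excluding efficient algorithms of that kind would require a complexity assumption. For the same reason, this model cannot give a superlinear bound on the depth of QAOA. Such a bound would have to use the form of the mixer or of the cost function.

We have located the discrepancy threshold only up to a constant factor, and we have not tried to optimize the constants. It remains open whether quantum and classical algorithms with $o(m)$ queries have exactly the same threshold for each fixed ratio $m/n$. A proof would probably have to follow the record at many scales at once.

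Proposition~\ref{prop:uniform} holds for arbitrary sets of test vectors and makes no reference to the hypercube. It may be useful for other search problems on Gaussian matrices, including the asymmetric perceptron.

\section*{AI Usage Disclosure}

The results, proofs, and text of this paper were produced by a large language model. They have not been checked by a human expert.

\end{document}
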